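\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,paralist,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Rs}{R_{\mathrm{spot}}}
\newcommand{\Rd}{R_{\mathrm{del}}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\em #1}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Delay Blurs Congestion Prices:\\ Worst-Case Losses from Delayed WiFi Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Yi, Chong, and Jin proved, in a stylized monopoly market, that delayed WiFi offloading benefits both the provider and its users under flat and volume pricing. Their simulations also cover congestion pricing, where the price varies with time and place. We show that the guarantee fails for congestion pricing once the value of data may vary with time and place, even if all users offload identically, and we determine how badly. Prices are nonnegative, data is billed when transmitted, and some traffic is real-time. With mobility and no capacity limit, the worst-case revenue loss is the reciprocal of the Motzkin density of the set of deadlines, up to a factor that tends to one as the day lengthens. For the three delay scenarios of Lee et al.\ it is exactly 2, 3, and 2, and user surplus and welfare can fall by the same factors at once. In a single cell, with deadlines uniform on $\{0,\dots,D\}$, memoryless WiFi contacts, and a day length divisible by $2D$, the loss is at most $\sqrt{2D}+2$ for any cost and capacity. The order $\sqrt D$ is tight. We also give tight orders for nearly uniform delays when the price range is bounded and there is no cost or capacity limit.
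\end{abstract}

\section{Introduction}

In delayed WiFi offloading, a device holds data until it meets an access point, and falls back on the cellular network when a deadline expires. Lee et al.~\cite{lee} studied the economics of this scheme as a two-stage game between a monopoly provider and its users. They considered flat, two-tier, volume, and congestion pricing. For flat and volume pricing they proved that more offloading helps both sides. Congestion pricing they examined on traces only. It is natural to ask whether the theorems extend to it, at least up to a constant factor.

The obstacle is that delay changes {\em where and when a byte is billed}. A user who generates data now will pay a mixture of the prices met over the next few slots. The provider can therefore no longer set the price of one slot and cell without affecting others. Flat and volume pricing are blind to this effect.

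In this paper, we measure the effect in the model of \cite{lee}. All users have the same delay profile and WiFi contact probabilities, and some of their traffic is real-time. Prices are nonnegative, and willingness to pay is unrestricted. The {\em loss} is the optimal revenue under on-the-spot offloading divided by that under delayed offloading. With $T$ slots per day and longest deadline $D$, our findings are as follows.

\smallskip
\begin{compactenum}[(a)]
\item With mobility and no capacity limit, the worst-case loss lies between $1/\mu$ and $(1-D/T)^{-1}/\mu$. Here $\mu$ is the largest density of a set of integers no two of which differ by a deadline. When all deadlines $0,\dots,D$ occur, $1/\mu=D+1$.
\item Users can lose as much as the provider. If all these deadlines occur and $D+1$ divides $T$, then revenue, user surplus, and welfare can fall together by factors approaching $D+1$.
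\item A single cell obeys a square-root law. For uniform deadlines, memoryless contacts, and $T$ divisible by $2D$, the worst-case loss over all costs and capacities is between $\lfloor\sqrt D\rfloor/(1+D/T)$ and $\sqrt{2D}+2$.
\item Suppose that on-the-spot prices span a ratio of at most $H$, that deadlines $0,\dots,D$ carry comparable cellular volumes, that $2D$ divides $T$, and that there is no cost or capacity limit. The worst-case loss then has order $\min\{D,1+\ln H\}$ with mobility and $\min\{\sqrt D,1+\ln H\}$ in one cell.
\end{compactenum}

\section{Related Work}

The closest work is \cite{lee}. Its simulations show that the advantage of congestion pricing over volume pricing shrinks with delay, which the authors attribute to smoother loads. We identify a second cause, which operates even with unlimited capacity. Park et al.~\cite{park} studied delayed offloading sold as a separate service, and Joe-Wong et al.~\cite{joewong} studied the adoption of a supplementary network. Nguyen et al.~\cite{nguyen} showed that free spectrum can lower welfare through congestion and competition. Ha et al.~\cite{tube} and Ma et al.~\cite{ma} designed time- and location-dependent prices that induce users to shift traffic. We know of no earlier worst-case bound on the effect of delayed offloading under congestion pricing.

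Under delay, the provider's problem resembles pricing items for customers who buy fixed bundles \cite{guruswami}. We borrow several devices from that literature: geometrically spaced valuations and logarithmic guarantees for a single price \cite{guruswami}, charging for only one item of a bundle \cite{balcan}, and using dual prices to respect supply \cite{cheung}. Fitting prices to interval sums is a maximum feasible subsystem problem, studied by Elbassioni et al.~\cite{elbassioni}, in whose approximation bounds square roots also arise. Those papers seek algorithms for a given market. We compare the optima of two markets.

The density $\mu$ comes from a problem of Motzkin, studied by Cantor and Gordon~\cite{cantor}. Our single-cell bound uses a weighted form of the unimodal subsequence problem \cite{chung}, a relative of the Erd\H{o}s--Szekeres theorem \cite{es}. The weighted monotone case is due to Wagner~\cite{wagner} and Tidor et al.~\cite{tidor}. Our proof adapts Seidenberg's labeling \cite{seidenberg} in the square-packing form recounted in \cite{tao}.

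\section{Model}

\subsection{Network and Traffic Model}

We follow \cite{lee}. The day repeats and has slots $t\in\mathbb Z_T$. There are finitely many cells, each of capacity $C\in(0,\infty]$ per slot. In slot $t$, user $i$ is in cell $s_i(t)$, generates a volume $x_i(t)\in[0,\phi_i(t)]$, and gains utility $\gamma_i(t)x_i(t)^\theta$, where $\gamma_i(t)>0$ and $\theta\in(0,1)$. The demands $\phi_i(t)$ are not all zero. For a continuum of users with bounded parameters, sums over $i$ are integrals.

A share $\alpha^d$ of traffic has deadline $d$, and WiFi is met within $d$ slots with probability $e^d\ge e^0$. These numbers are the same for all users and slots. Thus a share
\[
b_d=\alpha^d(1-e^d)
\]
of the data generated at $t$ crosses the cellular network at $t+d$. Let $\DD=\{d:b_d>0\}$ and $D=\max\DD$. Throughout, $0\in\DD$ and $1\le D<T$. The load of cell $s$ is
\[
Y(t,s)=\sum_{i:\,s_i(t)=s}\ \sum_{d}b_d\,x_i(t-d).
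\]
On-the-spot offloading is the same model with $b$ replaced by $(\kappa_0,0,\dots,0)$, where $\kappa_0=1-e^0$. Note that $\kappa:=\sum_d b_d\le\kappa_0$.

\subsection{Market Model}

The provider posts a price $p(t,s)\ge0$ per unit of cellular volume. For any function $p$ of slots and cells, write
\[
\bar p_i(t)=\sum_d b_d\,p\big(t+d,s_i(t+d)\big).
\]
Exchanging sums gives
\begin{equation}\label{eq:swap}
\sum_{t,s}p(t,s)Y(t,s)=\sum_{i,t}\bar p_i(t)x_i(t).
\end{equation}
We call $\bar p_i(t)$ the {\em effective price}. It is what user $i$ pays per unit generated at $t$, so the best response is
\begin{equation}\label{eq:br}
x_i(t)=\min\Big\{\phi_i(t),\big(\theta\gamma_i(t)/\bar p_i(t)\big)^{\frac1{1-\theta}}\Big\}.
\end{equation}
With a cost $\eta\ge0$ per unit of cellular volume, the revenue is
\[
R(p)=\sum_{i,t}\big(\bar p_i(t)-\eta\kappa\big)x_i(t).
\]
User surplus is total utility minus payments, and welfare is surplus plus revenue. A price is {\em feasible} if $Y\le C$ everywhere.

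\section{Analysis of Congestion Pricing under Delay}

\subsection{Assumptions and Definitions}

Let $\Rd$ and $\Rs$ be the suprema of the revenue over feasible prices under delayed and on-the-spot offloading. Both are finite and positive, and the loss is
\[
L=\Rs/\Rd .
\]
The on-the-spot problem separates over the pairs $(t,s)$, and each part attains its maximum. We fix an optimal price $p^0$ and its traffic $x^0$.

\begin{definition}[Peak-safe market]
A market is {\em peak-safe} if the traffic $x^0$ still satisfies $Y\le C$ when it is delayed.
\end{definition}

\smallskip
This expresses the premise of \cite{lee} that offloading does not make peaks worse. It holds when $C=\infty$. It also holds in every single-cell market, where $x^0$ totals at most $C/\kappa_0$ per slot and so creates a delayed load of at most $\kappa C/\kappa_0$.

\begin{definition}[Motzkin density]
A set of integers is {\em $\DD$-avoiding} if no two distinct elements differ by an element of $\DD$. Let $a(n)$ be the largest size of such a set within $n$ consecutive integers, and let $\mu=\inf_n a(n)/n$. Let $\mu_T$ be the largest density of a $\DD$-avoiding set with period $T$.
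\end{definition}

\smallskip
A periodic avoiding set has density at most $\mu$, by averaging over windows. An avoiding subset of $\{1,\dots,n\}$ stays avoiding when repeated with period $n+D$. Hence
\begin{equation}\label{eq:mu}
a(n)\le\mu(n+D),\qquad (1-D/T)\,\mu\le\mu_T\le\mu .
\end{equation}

Most of our examples are built from one kind of user. A {\em unit user of level $\nu$} has demand in one slot only, with $\phi=1/\nu$ and $\gamma=\nu^\theta/\theta$. By \eqref{eq:br}, at effective price $\zeta\nu$ this user pays
\begin{equation}\label{eq:g}
g(\zeta)=\min\{\zeta,\ \zeta^{-\theta/(1-\theta)}\}
\end{equation}
and has utility $\theta^{-1}\min\{1,\zeta^{-\theta/(1-\theta)}\}$. The payment has its unique maximum at $g(1)=1$.

For a first example, take one cell, $T=2$, $b_0=b_1$, $\theta=1/2$, $\eta=0$, and $C=\infty$. Put unit users of levels 1 and 2 in the two slots. Then $\Rs=2$. Under delay both face the same effective price $q$, so $\Rd=\max_q\,[g(q)+g(q/2)]=3/2$.

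\subsection{Mobile users}

\begin{theorem}[Loss with Mobility]\label{thm:mobile}
Fix $b$, $T$, and $\theta$.
\begin{compactenum}[(i)]
\item Every market with $C=\infty$ has $L\le1/\mu_T$. Every peak-safe market has $L\le(1+\mu_T^{-1/2})^2$.
\item For every $\epsilon>0$, some market with $\eta=0$ and $C=\infty$ has $L\ge1/\mu-\epsilon$.
\end{compactenum}
\end{theorem}

\smallskip
\begin{theorem}[Joint Loss of Provider and Users]\label{thm:joint}
Suppose that $\mu_T\ge1/k$, and that $\DD$ contains a set $K\ni0$ of $k$ elements whose positive differences all lie in $\DD$. Then $\mu=\mu_T=1/k$. Moreover, for every $\epsilon>0$ there are $\delta>0$ and a market with $\eta=0$, $C=\infty$ in which the following holds. At every price with $R(p)\ge(1-\delta)\Rd$, the revenue, the user surplus, and the welfare are each at most $1/k+\epsilon$ times their on-the-spot equilibrium values.
\end{theorem}

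\smallskip
All proofs are in the Appendix. The idea of Theorem~\ref{thm:mobile}(i) is to charge a markup only in a $\DD$-avoiding set of slots. Data generated in such a slot meets exactly one markup, so the old effective price can be restored there. Part (ii) shows that nothing essentially better is possible. Its users travel along a road at constant speeds, toward cells where data is worth more. A price that suits the users of one cell shuts out those who pass through it with data pending. This exclusion also explains Theorem~\ref{thm:joint}: the lost revenue does not go to the users.

The bounds depend on $b$ only through $\DD$. In particular, the worst case does not improve as $\kappa\to0$, that is, as offloading becomes more efficient. Theorem~\ref{thm:joint} applies with $k=D+1$ when $\DD=\{0,\dots,D\}$ and $D+1$ divides $T$.

\subsection{A single cell}

The analysis in \cite{lee} reduces the network to one cell. There all users active in a slot face the same effective price, and the provider can do much better. For the rest of this section, $\DD=\{0,\dots,D\}$. Let $B\ge1$ be such that
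\begin{equation}\label{eq:B}
c\rho^d\le b_d\le Bc\rho^d\qquad(0\le d\le D)
\end{equation}
for some $c,\rho>0$. Uniform deadlines with memoryless contacts, $1-e^d=(1-e^0)\rho^d$, allow $B=1$. One may always take $B=\beta:=\max_d b_d/\min_d b_d$.

\smallskip
\begin{theorem}[Square-Root Law in One Cell]\label{thm:cell}
Let $\DD=\{0,\dots,D\}$ and let $2D$ divide $T$.
\begin{compactenum}[(i)]
\item Every single-cell market, with any $\eta$ and $C$, has
\[
L\le(1+\ln B)\big(\sqrt{2D}+1\big)+1 .
\]
\item For every such $b$ and every $\epsilon>0$, some single-cell market with $\eta=0$ and $C=\infty$ has
\[
L\ge\frac{\lfloor\sqrt D\rfloor}{1+D/T}-\epsilon .
\]
Its users share one willingness to pay $\gamma(t)$ and one temporal preference $w(t)$, with $\phi_i(t)=w(t)\Phi_i$. The daily demands $\Phi_i$ may have any prescribed bounded distribution that is not concentrated at zero.
\end{compactenum}
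\end{theorem}

\smallskip
Moving sums of nonnegative prices can follow a sequence that falls and then rises, but they cannot form a narrow peak. The provider therefore serves a valley-shaped subsequence of the old prices, and the square root is that of Erd\H{o}s and Szekeres.

The example in (ii) can be taken to satisfy assumptions A1--A3 of \cite{lee}, including power-law demand, except for the relation $\gamma(t)=w(t)^{1-\theta}$. That relation makes the value of a byte independent of time. The simulations in \cite{lee} impose it too, up to a factor for each user, so our results do not conflict with them.

\begin{remark}
The revenue losses in Theorems~\ref{thm:mobile}(ii) and~\ref{thm:cell}(ii) do not rely on spare capacity. Setting $C$ to the on-the-spot peak load saturates the network, leaves $\Rs$ unchanged, and cannot raise $\Rd$. A sufficiently small $\eta>0$ then changes $\Rs$ arbitrarily little and again cannot raise $\Rd$.
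\end{remark}

\subsection{Bounded price range}

The examples above use widely spread valuations. The next result shows how much spread is needed.

\smallskip
\begin{theorem}[Loss and Price Range]\label{thm:range}
Let $\DD=\{0,\dots,D\}$, let $2D$ divide $T$, and let $\eta=0$, $C=\infty$. Over markets with $\max p^0\le H\min p^0$, the supremum of $L$ is
\begin{align*}
&\Theta\big(\min\{D,\,1+\ln H\}\big)&&\text{with mobility,}\\
&\Theta\big(\min\{\sqrt D,\,1+\ln H\}\big)&&\text{in one cell.}
\end{align*}
The implied constants depend only on $\theta$ and $\beta$.
\end{theorem}

\smallskip
The bound $1+\ln H$ is achieved by a single volume price. So until $\ln H$ reaches $D$, or $\sqrt D$ in one cell, congestion pricing under delay guarantees only a constant factor more of $\Rs$ than volume pricing does.

\section{The Three Delay Scenarios}

The simulations of \cite{lee} use three scenarios, each with real-time audio and two positive deadlines. These are 10 and 30 minutes (short), 30 and 60 minutes (medium), and 2 and 6 hours (long). We take ten-minute slots, so $T=144$.

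Table~\ref{tab} lists a set $K$ and an avoiding set of density $1/|K|$ for each scenario. The periods 2, 9, and 24 divide 144. By Theorems~\ref{thm:mobile} and~\ref{thm:joint}, the last column is the exact supremum of the loss when $C=\infty$, and surplus and welfare can fall with the revenue. These are worst cases over markets, not estimates for the traces of \cite{lee}.

\begin{table}[h]
\centering
\caption{Worst-case loss with mobility and $C=\infty$}\label{tab}
\tabcolsep 4pt
\begin{tabular}{|c|c|c|c|c|}
\hline
Scenario & $\DD$ & $K$ & Avoiding set & Loss\\
\hline\hline
short & $\{0,1,3\}$ & $\{0,1\}$ & $2\mid n$ & 2\\
medium & $\{0,3,6\}$ & $\{0,3,6\}$ & $3\mid\lfloor n/3\rfloor$ & 3\\
long & $\{0,12,36\}$ & $\{0,12\}$ & $2\mid\lfloor n/12\rfloor$ & 2\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remark and Future Work}

With unrestricted willingness to pay, the mutual benefit of delayed offloading does not extend to congestion pricing, even up to a constant factor. The cause is the billing rule. Suppose that each cellular byte were billed at the price of the slot and cell where it was {\em generated}. The price $(\kappa_0/\kappa)p^0$ would then reproduce every old effective price, and no peak-safe market would lose revenue.

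Several questions remain. For $B=1$ and $1\ll D\ll T$, we place the constant in the square-root law only between $1$ and $\sqrt2$. We have not determined the best dependence on $B$, or the exact loss with mobility under a binding capacity. Negative prices, and deadlines chosen in response to prices, lie outside the model.

\section{Appendix}

\subsection{Three Lemmas}

\begin{lemma}[Base price]\label{lem:base}
In a peak-safe market there is $z(t,s)\ge0$ such that $\eta+z+\pi$ is feasible for every $\pi\ge0$, and
\[
\sum_{i,t}\bar z_i(t)\,x_i^0(t)\le\Rd .
\]
If $C=\infty$, one can take $z=0$.
\end{lemma}

\smallskip\noindent{\em Proof.}
The last claim is clear, so let $C<\infty$. The function $v_{i,t}(q)=\max_{0\le x\le\phi_i(t)}(\gamma_i(t)x^\theta-qx)$ is nonnegative, and its derivative is minus the unique maximizer. The function
\[
F(z)=\sum_{i,t}v_{i,t}\big(\eta\kappa+\bar z_i(t)\big)+C\sum_{t,s}z(t,s)
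\]
is continuous and coercive on $z\ge0$. Let $z$ minimize it. We have $\partial F/\partial z(t,s)=C-Y(t,s)$, where $Y$ is the load at price $\eta+z$. Hence $Y\le C$, with equality wherever $z>0$. By \eqref{eq:br}, every higher price is feasible too.

By \eqref{eq:swap}, $R(\eta+z)=C\sum z$. Applying \eqref{eq:swap} to $x^0$ and using peak-safety gives $\sum\bar z_i(t)x^0_i(t)\le C\sum z\le\Rd$. \done

\smallskip
At a price $\eta+z+\pi$ with $\pi\ge0$, every term of $R$ is nonnegative. We may therefore drop terms when bounding $R$ from below.

\smallskip
\begin{lemma}[Random scaling]\label{lem:scale}
For $B\ge1$ there is a random $\lambda\in[1/B,1]$ such that, for all $\xi\in[1,B]$,
\[
\mathbb E\big[\lambda\xi\,\mathbf 1\{\lambda\xi\le1\}\big]=1/(1+\ln B).
\]
\end{lemma}

\noindent{\em Proof.}
Take a unit atom at $1/B$ plus the density $1/\lambda$ on $[1/B,1]$, and divide by the total mass $1+\ln B$. Before dividing, the integral is $\xi/B+\xi(1/\xi-1/B)=1$. \done

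\smallskip
A {\em valley} is a subsequence that is first nonincreasing and then nondecreasing. Either part may be empty.

\smallskip
\begin{lemma}[Heavy valley]\label{lem:valley}
Every real sequence $r_1,\dots,r_n$ with weights $\omega_i\ge0$ has a valley of weight at least $\sum_i\omega_i\big/\big(\sqrt{n/2}+\tfrac12\big)$.
\end{lemma}

\smallskip\noindent{\em Proof.}
Let $V$ be the largest weight of a valley. Let $a_i$ be the largest weight of a nonincreasing subsequence ending at $i$, and $u_i$ that of a valley ending at $i$. Then $\omega_i\le a_i\le u_i\le V$. For $i<j$, we have $a_j\ge a_i+\omega_j$ if $r_j\le r_i$, and $u_j\ge u_i+\omega_j$ otherwise. So the open squares
\[
Q_i=(a_i-\omega_i,a_i)\times(u_i-\omega_i,u_i)\subset[0,V]^2
\]
are disjoint.

The set $\{x:(x,x)\in Q_i\}$ is an interval of length $\ell_i=(a_i-u_i+\omega_i)^+\le\omega_i$. These intervals are disjoint, so $\sum\ell_i\le V$. The upper-left subsquare of $Q_i$ with side $\omega_i-\ell_i/2$ lies above the diagonal, since $a_i-\ell_i/2\le u_i-\omega_i+\ell_i/2$. Comparing areas gives $\sum(\omega_i-\ell_i/2)^2\le V^2/2$. By Cauchy--Schwarz, $\sum\omega_i-V/2\le V\sqrt{n/2}$. \done

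\subsection{Proof of Theorem~\ref{thm:mobile}}

\step{Step 1: Proof of (i).}
Put $r(t,s)=(\kappa_0p^0(t,s)-\eta\kappa)^+$ and $r_{it}=r(t,s_i(t))$. Since $\kappa\le\kappa_0$,
\[
\Rs\le\sum_{i,t}r_{it}\,x_i^0(t).
\]
Take $z$ from Lemma~\ref{lem:base} and fix $\tau\in(0,1)$. Call $(i,t)$ {\em light} if $\bar z_i(t)\le\tau r_{it}$. By that lemma, the other pairs contribute at most $\Rd/\tau$ to the sum.

Let $I$ be a $T$-periodic avoiding set of density $\mu_T$. Set $\pi(t,s)=(1-\tau)r(t,s)/b_0$ for $t\in I$, and $\pi=0$ elsewhere. If $t\in I$, then $t+d\notin I$ for all positive $d\in\DD$, so $\bar\pi_i(t)=(1-\tau)r_{it}$.

Use the price $\eta+z+\pi$. A light pair with $t\in I$ and $r_{it}>0$ has effective price at most $\eta\kappa+r_{it}$, which is its on-the-spot effective price. It therefore contributes at least $(1-\tau)r_{it}x^0_i(t)$. Averaging over the $T$ shifts of $I$ gives
\[
\Rd\ge\mu_T(1-\tau)\sum_{\text{light}}r_{it}\,x^0_i(t).
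\]
Thus $L\le\frac1{\mu_T(1-\tau)}+\frac1\tau$. The choice $\tau=1/(1+\mu_T^{-1/2})$ gives the second claim. If $C=\infty$, take $z=0$ and $\tau=0$. Every pair is then light, and $L\le1/\mu_T$.

\step{Step 2: The market for (ii).}
Let $m>D$ be an integer. All $o(\cdot)$ terms refer to $m\to\infty$ and are uniform in the price. The cells are $1,\dots,2m^2$. For each $t\in\mathbb Z_T$, $1\le j\le m^2$, and $1\le v\le m$, there is a unit user $(t,j,v)$ of level $m^j$ with demand in slot $t$. This user is in cell $j+vd$ at slot $t+d$ for $0\le d\le D$; other positions do not matter. Call the points $(t+d,j+vd)$ with $d\in\DD$ its {\em stops}, and call $(t,j)$ its {\em home}.

There are $N=Tm^3$ users. Users with the same home have the same level. Hence $\Rs=N$, and on the spot the welfare is $N/\theta$ and the surplus is $(1/\theta-1)N$.

\step{Step 3: Who pays under delay.}
Fix a price $p$. The {\em rank} of a point $(t,s)$ is the integer $h$ with $m^{h-1/2}\le p(t,s)<m^{h+1/2}$, or $-\infty$ if $p(t,s)=0$. The point is {\em marked} if its rank is at least $s$. A user is {\em good} if its home is marked and none of its other stops is. Let $G$ be the number of good users.

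Consider user $(t,j,v)$. Let $h$ be the largest rank of its stops, and let $\zeta m^j$ be its effective price. If $h<j$, then $\zeta\le m^{-1/2}$. If $h>j$, then $\zeta\ge m^{1/2}\min_{d\in\DD}b_d$. In both cases it pays $o(1)$ by \eqref{eq:g}.

Suppose $h=j$. No stop with $d>0$ is marked, because such a stop would have rank at least $j+vd>j$. So either the user is good, or some stop $(t',s')$ with $d>0$ has rank $j$. In the latter case $(t',s',d)$ determines the user: $t=t'-d$, $j$ is the rank, and $v=(s'-j)/d$. There are at most $2Tm^2D=o(N)$ such triples. Since nobody pays more than 1,
\begin{equation}\label{eq:RG}
R(p)\le G+o(N).
\end{equation}

\step{Step 4: Counting good users.}
Partition the users into chains $(t+n,j+vn,v)$, $n=0,1,\dots$, each starting from some $j\le v$. There are at most $Tm^2=o(N)$ chains. Within a chain, for $d\in\DD$, the home of user $n+d$ is a stop of user $n$. Hence the indices of the good users of a chain form a $\DD$-avoiding set. By \eqref{eq:mu}, a chain of length $l$ has at most $\mu(l+D)$ good users. Thus $G\le\mu N+o(N)$, and \eqref{eq:RG} proves (ii). \done

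\subsection{Proof of Theorem~\ref{thm:joint}}

As $n$ ranges over an avoiding set, the sets $n-K$ are disjoint. Indeed, $n-d=n'-d'$ with $n\ne n'$ would give $|n-n'|=|d-d'|\in\DD$. So $k\,a(l)\le l+D$ for all $l$, and $\mu\le1/k$. With \eqref{eq:mu}, this gives $\mu=\mu_T=1/k$.

Take the market above and $\delta=1/m$. By Theorem~\ref{thm:mobile} and its proof, $N/k\le\Rd\le N/k+o(N)$. If $R(p)\ge(1-\delta)\Rd$, then $R(p)=N/k+o(N)$, and \eqref{eq:RG} gives $G\ge N/k-o(N)$.

Let $n$ be a good user of a chain. Each user $n-d$ with $d\in K\setminus\{0\}$ has a marked stop other than its home. It is therefore in the case $h>j$ of Step 3, and its utility is $o(1)$. These indices are distinct, and at most $D$ of them per chain are negative. So at least $(k-1)G-o(N)\ge(1-1/k)N-o(N)$ users have utility $o(1)$.

Every other user has utility at most $1/\theta$. Hence the welfare is at most $N/(k\theta)+o(N)$. Subtracting $R(p)$, the surplus is at most $(1/\theta-1)N/k+o(N)$. Compare with Step 2 and take $m$ large. \done

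\subsection{Proof of Theorem~\ref{thm:cell}}

In one cell we drop the user and cell indices from prices.

\step{Step 1: Target markups.}
Take $z$ from Lemma~\ref{lem:base}. Put
\[
r_t=\big(\kappa_0p^0(t)-\eta\kappa-\bar z(t)\big)^+,\qquad \omega_t=r_t\sum_i x_i^0(t),
\]
and $\Omega=\sum_t\omega_t$. By that lemma and $\kappa\le\kappa_0$,
\begin{equation}\label{eq:omega}
\Rs\le\Rd+\Omega .
\end{equation}
Cut the day into blocks of $D$ slots. Their number is even. Keep the odd blocks or the even blocks, whichever have weight at least $\Omega/2$.

\step{Step 2: Fitting a valley.}
Number a kept block $1,\dots,D$ and the following block $D+1,\dots,2D$. Effective prices in the kept block depend only on these $2D$ slots. Different kept blocks can therefore be treated independently.

Apply Lemma~\ref{lem:valley} to the sequence $\rho^tr_t$ with weights $\omega_t$. On the resulting valley, $\rho^tr_t$ is the sum of a nonincreasing and a nondecreasing function, both nonnegative. So it is a nonnegative combination of indicators $\mathbf 1\{t\le u\}$ and $\mathbf 1\{t\ge u\}$ with $1\le u\le D$. For $1\le t\le D$, the window $[t,t+D]$ contains slot $u$ exactly when $t\le u$, and contains slot $u+D$ exactly when $t\ge u$. Hence there are $f_1,\dots,f_{2D}\ge0$ with
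\[
\sum_{u=t}^{t+D}f_u=\rho^tr_t\quad\text{for all $t$ in the valley.}
\]
Set $\pi(u)=f_u/(c\rho^u)$. By \eqref{eq:B}, $r_t\le\bar\pi(t)\le Br_t$ on the valley. The valleys of all kept blocks have total weight at least $\Omega/(\sqrt{2D}+1)$.

\step{Step 3: Proof of (i).}
Use the feasible price $\eta+z+\lambda\pi$, with $\lambda$ from Lemma~\ref{lem:scale}. For a valley slot with $r_t>0$, put $\xi=\bar\pi(t)/r_t\in[1,B]$. When $\lambda\xi\le1$, its effective price is at most $\kappa_0p^0(t)$, so it contributes at least $\lambda\xi\omega_t$. Taking expectations,
\[
\Rd\ge\frac{\Omega}{(1+\ln B)(\sqrt{2D}+1)} .
\]
With \eqref{eq:omega}, this proves (i).

\step{Step 4: The market for (ii).}
Let $m=\lfloor\sqrt D\rfloor$, and let $\Lambda>1$ be chosen below. Write each $t\in\{0,\dots,T-1\}$ as $t=jm+u$ with $0\le u<m$, and give it the level $\nu_t=\Lambda^{uT-j}$. The levels are distinct. Going forward in time, a rise in level strictly increases $u$, and a fall strictly increases $j$.

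Let $w(t)=c_0/\nu_t$, with $c_0$ chosen so that $\sum_t w(t)=1$, and let $\gamma(t)=\nu_tw(t)^{1-\theta}$. By \eqref{eq:br}, slot $t$ earns $c_0\tilde g(\zeta)$ at effective price $\zeta\nu_t$, where
\[
\tilde g(\zeta)=\zeta\sum_i\min\big\{\Phi_i,(\theta/\zeta)^{1/(1-\theta)}\big\}.
\]
This function is continuous, does not depend on $t$ or $\Lambda$, and tends to zero at $0$ and $\infty$. Let $g^*$ be its maximum. Then $\Rs=c_0g^*T$.

Given $\delta>0$, choose $a>1$ with $\tilde g\le\delta g^*$ outside $[1/a,a]$, and then $\Lambda>2\beta a^2$. For a price $p$, let
\[
A=\{0\le t<T:\ \bar p(t)/\nu_t\in[1/a,a]\}.
\]
Then $R(p)\le c_0g^*(|A|+\delta T)$.

\step{Step 5: No narrow peaks.}
Let $t_1<t_2<t_3\le t_1+D+1$. The window of $t_2$ is covered by the windows of $t_1$ and $t_3$, so
\begin{equation}\label{eq:peak}
\bar p(t_2)\le\beta\big(\bar p(t_1)+\bar p(t_3)\big).
\end{equation}
If all three slots lie in $A$, then $\nu_{t_2}$ cannot exceed both other levels. Otherwise \eqref{eq:peak} would give $1/a\le2\beta a/\Lambda$.

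List $A$ in time order. Each step of the list is a rise or a fall. Let $P$ be the number of peaks, meaning rises followed at once by a fall. There are at most $P+1$ maximal runs of rises, and each has at most $m-1$ steps.

The two steps of a peak span at least $D+2>m^2$ slots, so together they increase $j$ by at least $m$. Different peaks use different steps. Every other fall increases $j$ by at least 1, and $j$ increases by at most $T/m$ in total. So there are at most $T/m-(m-1)P$ falls, and
\[
|A|\le1+(m-1)(P+1)+\frac Tm-(m-1)P=\frac Tm+m .
\]
Thus $L\ge(1/m+m/T+\delta)^{-1}$. Since $m^2\le D$, a small $\delta$ gives (ii). \done

\subsection{Proof of Theorem~\ref{thm:range}}

\step{Step 1: Upper bounds.}
Use the constant price whose effective price is $\lambda\kappa_0\max p^0$, with $\lambda$ from Lemma~\ref{lem:scale} for $B=H$. Each effective price is $\lambda\xi$ times its on-the-spot value, for some $\xi\in[1,H]$. When $\lambda\xi\le1$, the payment is at least $\lambda\xi$ times the old one. Hence $L\le1+\ln H$.

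Next, $\mu_T\ge\lfloor T/(D+1)\rfloor/T\ge1/(2D+2)$, so Theorem~\ref{thm:mobile}(i) gives $L\le2D+2$. In one cell, apply Theorem~\ref{thm:cell}(i) with $B=\beta$.

\step{Step 2: A counting principle.}
Consider $N$ unit users with $\Rs=N$. Given a price and $a>0$, let $A$ be the set of users whose effective price divided by their level lies in $[a,2a)$. Suppose that $|A|\le2N/m$ for all prices and all $a$. Summing over $a=2^h$ gives $L\ge m/(2c_\theta)$, where
\[
c_\theta=\sum_{h\in\mathbb Z}\ \sup_{2^h\le\zeta<2^{h+1}}g(\zeta)<\infty .
\]
Put $\Lambda=4\beta$. We construct such markets with price range $\Lambda^{m-1}$, for every $m\le\sqrt D$ in one cell and every $m\le\lceil D/2\rceil$ with mobility. Taking the largest such $m$ with $\Lambda^{m-1}\le H$ then proves the lower bounds.

\step{Step 3: One cell.}
Place one unit user of level $\Lambda^{t\bmod m}$ in each slot $0\le t<T$, so $N=T$. By \eqref{eq:peak} and the choice of $\Lambda$, no three slots of $A$ within a block of $D$ slots have a middle level strictly above both others.

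List $A$ in time order. A step that does not raise the level increases $\lfloor t/m\rfloor$, so there are at most $T/m$ such steps. Within a block, a rise is never followed later by a strict fall, since the first such fall would complete a forbidden triple. So each of the $T/D$ blocks contains at most $m-1$ rises, and at most $T/D-1$ steps cross between blocks. Hence $|A|\le T/m+mT/D\le2N/m$.

\step{Step 4: Mobility.}
Take cells $1,\dots,m$. For $t\in\mathbb Z_T$ and $1\le j\le m$, a unit user $(t,j)$ of level $\Lambda^j$ has demand in slot $t$, and is in cell $\min\{j+d,m\}$ at slot $t+d$ for $0\le d\le D$. Then $\Rs=N=mT$. Define
\begin{align*}
U(t,j)&=\sum_{n=j}^{D+1}p\big(t-j+n,\min\{n,m\}\big),\\
V(t)&=\sum_{d=m-1}^{D}p(t+d,m).
\end{align*}
These are the sums of the prices that the user meets for $0\le d\le D+1-j$ and for $m-1\le d\le D$. The two ranges cover $\{0,\dots,D\}$. With $b_{\min}$ and $b_{\max}$ the extreme values of $b_d$, the effective price therefore lies between $b_{\min}\max\{U,V\}$ and $2b_{\max}\max\{U,V\}$. So $(t,j)\in A$ implies that $U(t,j)$ or $V(t)$ lies in
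\[
J_j=\Big[\frac{a\Lambda^j}{2b_{\max}},\ \frac{2a\Lambda^j}{b_{\min}}\Big).
\]
The intervals $J_j$ are disjoint and increase with $j$. For each $t$, at most one $j$ has $V(t)\in J_j$. For each fixed value of $t-j$ in $\mathbb Z_T$, the sum $U(t,j)$ is nonincreasing in $j$, so at most one $j$ has $U(t,j)\in J_j$. Hence $|A|\le2T=2N/m$. \done

\end{document}
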